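# Tree-Depth Governs Compositional Generalization with Generative Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional generalization (CG) is the prediction of unseen combinations of known concepts. The task-agnostic theory of Fu, Zhang, Lu and Zheng gives a condition for solving CG when concepts act independently. It leaves open the case where they interact, called the generative effect. We study $k$ concepts with $n$ values each, acting through arbitrary unknown measure-preserving bijections. A partial order records which concepts act before which, and unordered concepts commute. We prove three results. 1) Whether a training support determines all $n^k$ combinations is decidable in polynomial time for chains and antichains, and is undecidable for every other order. 2) For every order, the number of random combinations needed is governed by the tree-depth $d$ of its comparability graph. It suffices to see $n^{d+o(1)}$ combinations, and the exponent cannot be lowered below $\Omega(d/\log k)$ or $\Omega(\sqrt{d/\log d})$. 3) For independent chains of concepts, the exponent is exactly half the total length of the two longest chains.

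## 1 Introduction

A learner that generalizes compositionally sees a few combinations of concepts and predicts the rest. Fu et al. [1] formalize this without reference to a particular task: each combination has its own distribution, and a compositional rule of bijections relates these distributions. They divide the problems into two kinds. Under the independent rule mechanism (IRM), changes of different concepts commute. Otherwise the problem has generative effects, and solving such problems is the challenge with which their paper ends.

Their no free lunch theorem indicates that something must be known about the rule. We assume that the learner knows how the concepts are wired together, but not what any concept does. We then ask: *which patterns of generative effects allow CG from few combinations?* The findings are as follows.

**1) No free lunch theorem.** Once a pattern contains both an independent pair and an interacting pair, no algorithm can tell whether a given support suffices. Three concepts are enough for this (Theorem 4.1).

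**2) Generalization bounds.** Our main theorem bounds the number of random combinations needed, from above and below, for every pattern. The exponent of $n$ is polynomially equivalent to the tree-depth of the pattern, and is within a factor $O(\log k)$ of it (Theorem 5.2). *A family of patterns therefore has bounded exponent if and only if it has bounded tree-depth.* Sparsity is not enough: the exponent can be linear in $k$ when each concept interacts with only three others.

**3) Generative effect.** We compute the exponent exactly for independent chains, and identify the patterns with the worst possible exponent $k/2$ (Theorem 6.1).

## 2 Motivation and Related Works

Earlier guarantees mostly use one of two kinds of information.

**The form of the mechanism.** Wiedemer et al. [2] assume a known composition function. Mahajan et al. [3] assume additive energies, and show that $O(kn+n\log n)$ random combinations suffice. The IRM theorem of [1] assumes that the map of each concept can be recovered from pairs of training distributions.

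**Intermediate supervision.** Abedsoltan et al. [4] generalize from $\tilde O(n)$ sequential tasks when the output of every step is visible.

Without such information, particular structures have been analyzed. Chang et al. [5] find the sample complexity of pattern matching on a two-hop task. Wang et al. [6] prove statistical-query lower bounds for a chain of permutations.

**Here the maps are arbitrary, only their composite is observed, and the wiring is any partial order.** We know of no earlier characterization in this setting. Appendix A credits the mathematical tools.

## 3 Problem Definition

### 3.1 Preliminary

**Notations.** The set of combinations is $E=[n]^k$, with $n\ge2$. The training support is a nonempty set $S\subseteq E$. The restriction of $e\in E$ to a set $A$ of concepts is $e_A$. Maps act on the right, and logarithms have base 2. "With high probability" (w.h.p.) refers to $n\to\infty$ with the order fixed.

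**Orders.** Let $P=([k],\prec)$ be a partial order, numbered so that $i\prec j$ implies $i<j$. Two distinct concepts are *independent* if they are incomparable. The graph $\Gamma$ joins all comparable pairs. The order is a *chain* if $\Gamma$ is complete, and an *antichain* if $\Gamma$ has no edges. Sets of concepts carry the induced order and graph.

**Tree-depth.** The empty graph has tree-depth $0$. A connected graph $C$ has $\operatorname{td}(C)=1+\min_v\operatorname{td}(C-v)$. The tree-depth of a disconnected graph is the maximum over its components. We write $\operatorname{tw}$ for treewidth.

### 3.2 Compositional Generalization

**Definition 3.1.** A *$P$-rule* on a probability space $(\Omega,\mu)$ is a family of invertible measure-preserving maps $g_{i,a}$, for $i\in[k]$ and $a\in[n]$, such that $g_{i,a}$ and $g_{j,b}$ commute whenever $i,j$ are independent. Put
$$g_e=g_{1,e_1}g_{2,e_2}\cdots g_{k,e_k}.$$
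The distribution $\mathbb P_e$ is the law of $(e,\omega,\omega g_e)$ for $\omega\sim\mu$. A predictor $f=(f_e)$ has error $err(\mathbb P_e,f)=\mu\{\omega:\omega f_e\ne\omega g_e\}$.

**Remark 3.2.** Every linear extension of $P$ gives the same product $g_e$. The $\mathbb P_e$ are compositional distributions in the sense of [1], with rule
$$T_{e\to e'}(e,\omega,\omega')=(e',\omega,\omega'g_e^{-1}g_{e'}).$$
An antichain gives IRM. If $i\prec j$, the effect of changing $e_i$ can depend on $e_j$, which is a generative effect. For example, two successive operations on one object are ordered, while operations on separate objects are independent.

**Definition 3.3.** (Solvable) The support $S$ *determines* $e$ if any two $P$-rules on the same space that give the same $\mathbb P_s$ for all $s\in S$ also give the same $\mathbb P_e$. It is *solvable* if it determines every $e\in E$.

As in [1], solvability concerns a learner with unlimited data on the support.

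Let $G$ be the group generated by symbols $x_{i,a}$, subject only to the commutation of independent concepts. Identify $e$ with $x_{1,e_1}\cdots x_{k,e_k}\in G$. The following elementary fact shows that $S$ determines $e$ exactly when $e$ lies in the subgroup $\langle S\rangle$.

**Proposition 3.4.**

1. Suppose $e$ is a product of $L$ elements of $S\cup S^{-1}$. Given invertible estimates $f_s$ for $s\in S$, let $f_e$ be the corresponding product. Then $err(\mathbb P_e,f)\le L\max_{s\in S}err(\mathbb P_s,f)$.
2. If $e\notin\langle S\rangle$, there is a random $P$-rule on which every learner given $(\mathbb P_s)_{s\in S}$ has expected error $1$ at $e$.

## 4 No Free Lunch Theorem

We first ask whether solvable supports can be recognized.

**Theorem 4.1.** Fix $P$. Consider the problem of deciding, given $S$ and $n$ in unary, whether $S$ is solvable.

1. If $P$ is a chain or an antichain, the problem is decidable in polynomial time.
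2. For every other $P$ it is undecidable. This remains true if Definition 3.3 is restricted to finite sample spaces.

**Proof sketch.** Every other order has concepts $i,j,l$ with $j$ comparable to $i$ and independent of $l$. A support on these three concepts can encode any finite group presentation. It is solvable exactly when the group is trivial. The full proof is in Appendix C.

**Interpretation.** A complete solution to CG would either predict all unseen combinations or correctly report that the support is insufficient. For mixed patterns, no algorithm does this.

**Compared with prior works.** The theorem of [1] compares methods after summing over rules. The obstruction here is computational, and it persists when the wiring is known.

## 5 Generalization Bounds

Although individual supports cannot be classified, random supports can be analyzed.

**Definition 5.1.** Let $S_\beta$ consist of $\lceil n^\beta\rceil$ independent uniform combinations.

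- $\alpha^+(P)$ is the infimum of those $\beta$ for which $S_\beta$ is solvable w.h.p.
- $\alpha^-(P)$ is the supremum of those $\beta$ for which a fresh uniform combination is w.h.p. not determined by $S_\beta$.

Above $\alpha^+$ every combination can be predicted, and below $\alpha^-$ almost none can. We have $1\le\alpha^-\le\alpha^+$, because for $\beta<1$ a fresh combination w.h.p. contains an unseen value.

**Theorem 5.2.** There is an absolute constant $c>0$ such that, for every order $P$, with $d=\operatorname{td}(\Gamma)$,
$$\max\left\{\frac{\operatorname{tw}(\Gamma)}{60},\ \frac{d}{20\log 2k},\ c\sqrt{\frac{d}{\log 2d}}\right\}\le\alpha^-(P)\le\alpha^+(P)\le d.$$
If $\Gamma$ contains a path on $\ell\ge16$ vertices, then also $\alpha^-(P)\ge c\log\ell/\log\log\ell$.

**Corollary 5.3.** For a family of orders, the following are equivalent: $\alpha^+$ is bounded, $\alpha^-$ is bounded, and the tree-depth is bounded.

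**Proof sketch.** The full proof is in Appendix D.

**Step 1.** For the upper bound, we remove minimal or maximal concepts, at a cost of a factor $\sqrt n$ each. When the remainder splits into independent parts, it is enough to treat them two at a time.

**Step 2.** For the lower bound, a successful prediction gives an identity in $G$. Its cancellations form one noncrossing matching per concept. Random combinations agree in few coordinates, so few concepts can cancel between neighboring terms of the identity.

**Step 3.** We show that such matchings force $\Gamma$ to have small separators and no large recursively doubled tree. These two properties bound the tree-depth.

**Technique contribution.** The identity in Step 2 may be arbitrarily long and may reuse combinations, which obstructs a union bound over derivations. Step 3 is deterministic and does not depend on the length.

**Tightness.** Any bipartite graph is the graph $\Gamma$ of a two-layer order, obtained by directing its edges from one side to the other. Theorems 5.2 and 6.1 give the following values for both exponents.

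| Order | Exponent |
|---|---|
| Antichain (IRM) | $1$ |
| Rooted hierarchy with $h$ levels, any branching | between $h/2$ and $h$ |
| Two layers wired as a path | between $\Omega(\log k/\log\log k)$ and $\lceil\log(k+1)\rceil$ |
| Two layers wired as a square grid | $\Theta(\sqrt k)$ |
| Two layers wired as a 3-regular expander | $\Theta(k)$ |

## 6 Generative Effect

Let $\lambda(P)$ be the largest number of concepts covered by two chains.

**Theorem 6.1.** Let $k\ge2$.

1. Every order satisfies $\lambda(P)/2\le\alpha^-\le\alpha^+\le k/2$.
2. If $P$ consists of two or more mutually independent chains, of lengths $k_1\ge k_2\ge\cdots$, then $\alpha^-=\alpha^+=(k_1+k_2)/2$.
3. If no three concepts are pairwise independent, then $\alpha^-=\alpha^+=k/2$. Otherwise $\alpha^+\le(k-1)/2$.

**Example 6.2.** One interacting pair has exponent $1$. Adding a concept independent of both raises it to $3/2$. Two independent interacting pairs have exponent $2$, and further independent pairs leave it at $2$.

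**Remark 6.3.** Fu et al. suggest removing generative effects by redefining the concepts. The direct way is to merge each component of $\Gamma$ into one concept, every value of which must then be observed. For independent chains with $k_1=k_2$, no method has an exponent below the resulting $k_1$. For two layers wired as a path, merging requires all $n^k$ combinations, whereas $n^{O(\log k)}$ suffice.

## 7 Conclusion

When generative effects arise from ordered composition, tree-depth decides whether the sample exponent stays bounded as concepts are added. This classification of random supports holds for all orders, although solvability of a given support is undecidable for all but chains and antichains.

## 8 Limitation

We do not determine the exact exponent of every order, and we leave open whether it is always $\Theta(\operatorname{td}(\Gamma))$. The order is assumed known, and generative effects outside Definition 3.1 are not covered. The lower bounds are worst-case over sample spaces and maps, so further task assumptions may reduce the cost. The upper bound counts combinations. It does not bound the running time or the error factor $L$ in Proposition 3.4.

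## Appendix A: Other Related Work

**Groups.** The group $G$ is a right-angled Artin group. The encoding in Appendix C adapts the fibre products of Mihailova [7] and Miller [8]. The commutator step in Lemma B.4 is a known device for subdirect products [9]. Proposition 3.4(2) adapts the classical proof that epimorphisms of groups are surjective.

**Random words.** Collision arguments like Lemma D.1(1) underlie the collapse of random groups at density $1/2$. This goes back to Gromov, Żuk and Odrzygóźdź; see [10]. For free groups, [11] deduces freeness of random subgroups from small overlaps between generators.

**Graphs.** The intersecting families in Lemma D.7 are a form of the brambles of [12]. Our dyadic trees are the acyclic tree-depth obstructions of [13]. Bounding tree-depth through separators and subtrees follows the approach of [14]. Lemma D.9 was suggested by the hunters and rabbit game [15].

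## Appendix B: Preliminary Lemmas

**Proof of Proposition 3.4.** (1) The maps $f_s^{-1}$ and $g_s^{-1}$ differ exactly on the image under $g_s$ of the set where $f_s$ and $g_s$ differ. So inverses have the same error. Apply the true factors successively to $\omega\sim\mu$. Every intermediate point has law $\mu$, and a union bound over the $L$ steps proves the claim.

(2) Take a countable $G$-set $O$ with a point $o$ fixed by $S$ and moved by $e$, for example the cosets of $\langle S\rangle$. Let $G$ permute the coordinates of $\Omega=(\mathbb R/\mathbb Z)^O$, with product Haar measure. Let $\delta_\theta\in\Omega$ equal $\theta$ at $o$ and $0$ elsewhere. Conjugating the action by translation by $\delta_\theta$ gives a $P$-rule in which $g\in G$ acts by
$$\omega\mapsto\omega g+\delta_\theta g-\delta_\theta .$$
For $g\in S$ this does not depend on $\theta$. For $g=e$, different values of $\theta$ give different outputs at every $\omega$. Choose $\theta$ uniformly. ∎

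**Lemma B.1.** For each $b\in E$ there is an endomorphism $\rho_b$ of $G$ with $\rho_b(x_{i,b_i})=1$ for all $i$ and $\rho_b(e)=eb^{-1}$ for all $e\in E$.

*Proof.* Send $x_{i,a}$ to $b'b^{-1}$, where $b'$ is $b$ with coordinate $i$ changed to $a$. In any linear extension, this element equals $w\,x_{i,a}x_{i,b_i}^{-1}w^{-1}$, where $w$ is the part of $b$ before $i$. Two independent concepts are consecutive in some linear extension, and in that extension the formula shows that their images commute. The product of the images of the letters of $e$ telescopes to $eb^{-1}$. ∎

For a set $C$ of concepts, let $G_C$ have generators $y_{i,a}$ for $i\in C$. Its relations are $y_{i,1}=1$ and the commutation of independent concepts. Write $y_C(e)=\prod_{i\in C}y_{i,e_i}$, in increasing order. With $\mathbf 1=(1,\dots,1)$, Lemma B.1 gives a homomorphism
$$\rho:G_{[k]}\to G,\qquad y_{[k]}(e)\mapsto e\mathbf 1^{-1}.$$

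**Definition B.2.** Let $A,C,B$ be disjoint sets of concepts. The triple $(A,C,B)$ is *rigid* for $S$ if the following holds for every $G_C$-set $Z$ and all maps $u:[n]^A\to Z$ and $v:[n]^B\to Z$. If
$$u(s_A)\,y_C(s)=v(s_B)\quad\text{for all }s\in S,\tag{1}$$
then all the points $u(s_A)$ and $v(s_B)$, for $s\in S$, equal one point fixed by $G_C$.

The triple is *additively rigid* if, for functions with values in any abelian group, the equations
$$f(s_A)+\sum_{i\in C}\chi_i(s_i)=f'(s_B)\quad(s\in S)$$
force every $\chi_i$ to be constant.

**Lemma B.3.** If $(\emptyset,[k],\emptyset)$ is rigid, then $S$ is solvable.

*Proof.* Let $H=\langle S\rangle$, and let $G_{[k]}$ act through $\rho$ on the right cosets of $H$. The points $u=H$ and $v=H\mathbf 1^{-1}$ satisfy (1). Rigidity gives $He\mathbf 1^{-1}=H\mathbf 1^{-1}$ for every $e$, so $e\in H$. ∎

**Lemma B.4.** Let $C$ be the union of $r\ge3$ mutually independent sets $C_1,\dots,C_r$. Suppose $(A,C_i\cup C_j,B)$ is rigid for all $i\ne j$, and $(A,C,B)$ is additively rigid. Then $(A,C,B)$ is rigid.

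*Proof.* We have $G_C=\prod_iG_{C_i}$. Assume (1), take one of the points $z=u(s_A)$, and let $K$ be its stabilizer.

For $i\ne j$, equation (1) descends to the set of orbits of $\prod_{l\ne i,j}G_{C_l}$. Rigidity there shows that all the points lie in $zG_C$, and that $K$ projects onto $G_{C_i}\times G_{C_j}$.

Fix $i$ and arbitrary elements $h_j\in G_{C_i}$ for $j\ne i$. For each such $j$, choose an element of $K$ with $i$-th coordinate $h_j$ and trivial $j$-th coordinate. The iterated commutator of these $r-1$ elements is trivial outside coordinate $i$, where it is the iterated commutator of the $h_j$. Hence $K$ contains the $(r-1)$-st term of the lower central series of $G_C$.

A subgroup of a nilpotent group that maps onto the abelianization is the whole group. It therefore suffices to show that $G_C/K[G_C,G_C]$ is trivial. The map $zg\mapsto[g]$ from the orbit to this abelian group is well defined. Applying it to (1) gives additive equations with $\chi_i(a)=[y_{i,a}]$. Thus $[y_{i,a}]=[y_{i,1}]=0$ for all $i,a$. So $K=G_C$, and the orbit is one point. ∎

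## Appendix C: Proof of Theorem 4.1

**Chains.** Here $G$ is free, and Stallings folding [16] decides subgroup membership in polynomial time. Test each of the $n^k$ combinations.

**Antichains.** Let $k\ge2$, and encode a combination by its one-hot vector in $\mathbb Z^{kn}$. We claim that $S$ is solvable exactly when its differences generate the same lattice as the differences of $E$. Hermite normal form tests this in polynomial time.

Necessity follows by abelianizing $G$. Conversely, the lattice condition makes $(\emptyset,[k],\emptyset)$ additively rigid.

For $i\ne j$, consider the bipartite graph on two copies of $[n]$ with edges $(s_i,s_j)$. It is connected: otherwise the indicator of one component, with opposite signs on the two sides, would violate additive rigidity. For $C=\{i,j\}$, equation (1) says that $uy_{i,a}=vy_{j,b}^{-1}$ along every edge $(a,b)$. All these points therefore coincide. Taking $a=b=1$ shows that $(\emptyset,\{i,j\},\emptyset)$ is rigid. Now apply Lemma B.4 if $k\ge3$, and then Lemma B.3.

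**Other orders.** Since $\Gamma$ is neither complete nor edgeless, some concept $j$ is comparable to a concept $i$ and independent of a concept $l$. Reversing the order and all words preserves solvability, so assume $i\prec j$. Then $i,j,l$ is a linear extension of these three concepts.

By adding generators for inverses and for prefixes of relators, any finite presentation can be effectively rewritten as
$$Q=\langle q_1,\dots,q_n\mid q_aq_b=q_c\ \text{ for }(a,b,c)\in\Delta\rangle,$$
where $\Delta$ contains $(a,1,a)$ and $(1,a,a)$ for all $a$. Let $S$ consist of:

- the combinations with $(e_i,e_j,e_l)\in\Delta$ and all other coordinates equal to $1$;
- the combinations that differ from $\mathbf 1$ in just one coordinate, outside $\{i,j,l\}$.

Note that $\mathbf 1\in S$.

*Suppose $Q$ is nontrivial.* Let $G$ act on the set $Q$ as follows. The letters $x_{i,a}$ and $x_{j,a}$ multiply on the right by $q_a$. The letter $x_{l,a}$ multiplies on the left by $q_a^{-1}$. All other letters act trivially. The required commutations hold, and $S$ fixes the identity of $Q$. If $q_a\ne1$, the combination obtained from $\mathbf 1$ by setting $e_i=a$ moves it. So $S$ is not solvable.

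*Suppose $Q$ is trivial.* Write $X_a,Y_a,Z_a$ for $y_{i,a},y_{j,a},y_{l,a}$, and let $K\le G_{[k]}$ be generated by the elements $y_{[k]}(s)$. It contains $X_aZ_a$ and $Y_aZ_a$, and hence $Y_aX_a^{-1}$. For $(a,b,c)\in\Delta$ it therefore contains
$$(Y_aX_a^{-1})(X_aY_bZ_c)(Y_cZ_c)^{-1}=Y_aY_bY_c^{-1}.$$
Let $F=\langle Y_1,\dots,Y_n\rangle$. Conjugation by $Y_aZ_a$ acts on $F$ as conjugation by $Y_a$, so $K\cap F$ is normal in $F$. Thus $F/(K\cap F)$ is a quotient of $Q$, and is trivial. It follows that $K$ contains all $Y_a$, all $Z_a$ and all $X_a$. It contains the remaining generators by construction. Applying $\rho$ shows that $S$ is solvable.

Triviality of a finitely presented group is undecidable by the Adian–Rabin theorem [17], which proves the claim.

*Finite spaces.* If $Q$ has a nontrivial finite quotient, use it as the set $O$ in the proof of Proposition 3.4, with $\mathbb Z/2$ in place of $\mathbb R/\mathbb Z$. This gives two rules on a finite space that agree on $S$ but not on $E$.

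Conversely, take two rules on a finite space that agree on $S$, and discard points of measure zero. They give a homomorphism $G\to\operatorname{Sym}(\Omega)^2$ that sends $S$ into the diagonal. Repeat the calculation above in the finite image of $G_{[k]}$. There $F/(K\cap F)$ is a finite quotient of $Q$. If it is trivial, all of $E$ maps into the diagonal.

So solvability over finite spaces is equivalent to $Q$ having no nontrivial finite quotient. This property is undecidable [18, Theorem A]. ∎

## Appendix D: Proof of Theorem 5.2

### D.1 Upper bound

**Lemma D.1.** Let $S=S_\beta$ with $\beta>1$, and let $A,C,B$ be disjoint. The following hold w.h.p.

1. If $|A|+|B|<2\beta$ and $|B|<\beta$, then the graph on $[n]^B$ that joins $s_B$ to $s'_B$ whenever $s,s'\in S$ agree on $A$ is connected.
2. If $|A|+|B|+2<2\beta$, then $(A,C,B)$ is additively rigid.

*Proof.* Sort the $m=\lceil n^\beta\rceil$ samples into $b=n^{|A|}$ bins by their $A$-coordinates. If $m\ge2b$, there are at least $m/4$ disjoint pairs within bins. Otherwise each bin has at least two samples with probability $\Omega(m^2/b^2)$. These events are negatively correlated, so Chebyshev's inequality applies. In both cases we obtain w.h.p.
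$$\Omega\big(\min\{n^\beta,n^{2\beta-|A|}\}\big)$$
disjoint pairs that agree on $A$. Their other coordinates are independent and uniform.

(1) The pairs give at least $n^{|B|+\delta}$ independent uniform edges, for some $\delta>0$. Such a graph on $n^{|B|}$ vertices is connected w.h.p.

(2) By symmetry assume $|B|\le|A|$. Then there are at least $n^{|B|+1+\delta}$ pairs. Keep only the coordinates in $C\cup B$, and regard $B$ as a single coordinate. There are at most $k+1$ coordinates, each with at most $M=n^{\max(1,|B|)}$ values, and at least $Mn^\delta$ pairs. It suffices to show that a sum of one-coordinate functions that agrees on the two members of every pair has constant summands.

Reveal the first half of the pairs one at a time. Let $\Lambda$ be the lattice generated by their one-hot differences. A strict increase of $\Lambda$ either raises its rank and multiplies its covolume by at most $\sqrt{2k+2}$, or keeps its rank and at least halves its covolume. An integer lattice has covolume at least $1$. So there are only $O_k(M)$ strict increases.

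The probability that a fresh difference lies outside $\Lambda$ is nonincreasing. Since there are $\Omega(Mn^\delta)$ steps, w.h.p. it ends at most $1/2$. Condition on all entries of a fresh pair but one. This shows that each coordinate $i$ has a set $V_i$, containing at least half its values, whose unit vectors are congruent modulo $\Lambda$. Any additive function that agrees on the first half of the pairs has its $i$-th summand constant on $V_i$.

Now fix a value $a$ of coordinate $i$. With probability at least $4^{-(k+1)}/M$, a fresh pair has $a$ as the $i$-th entry of its first member and all its other entries in the sets $V_j$. W.h.p. the second half contains such a pair for every $(i,a)$. That pair forces the $i$-th summand to take the same value at $a$ as on $V_i$. ∎

Define a cost by $\kappa(\emptyset)=0$. For nonempty $C$, let $\kappa(C)$ be the least of the following numbers:

- $1+\kappa(C-x)$, where $x$ is minimal or maximal in $C$;
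- $\max_{i\ne j}\kappa(C_i\cup C_j)$, if $C$ has components $C_1,\dots,C_r$ with $r\ge3$.

By induction, $\min(2,|C|)\le\kappa(C)\le|C|$.

**Proposition D.2.** $\alpha^+(P)\le\max\{1,\kappa(P)/2\}$.

*Proof.* Fix $\beta>1$ and assume all the finitely many conclusions of Lemma D.1. We show by induction on $|C|$ that $(A,C,B)$ is rigid whenever $|A|+|B|+\kappa(C)<2\beta$. Lemma B.3 then gives the result.

If $C=\emptyset$, assume by symmetry that $|B|\le|A|$. Lemma D.1(1) and equation (1) make $v$ constant, and every $u(s_A)$ equals this constant.

Suppose $\kappa(C)=1+\kappa(C-x)$ with $x$ minimal. Apply the induction hypothesis to $(A\cup\{x\},C-x,B)$ with $u'(e_A,a)=u(e_A)y_{x,a}$. It gives a point $z$ fixed by $G_{C-x}$ with
$$u(s_A)y_{x,s_x}=v(s_B)=z\quad(s\in S).$$
Samples $s,s'$ that agree on $A$ therefore satisfy $zy_{x,s_x}^{-1}=zy_{x,s'_x}^{-1}$. By Lemma D.1(1) for the sets $A$ and $\{x\}$, the point $zy_{x,a}^{-1}$ does not depend on $a$. For $a=1$ it is $z$. So $G_C$ fixes $z$, and $u(s_A)=z$. A maximal $x$ is handled in the same way, with $v'(e_B,a)=v(e_B)y_{x,a}^{-1}$.

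In the remaining case $\kappa(C)\ge2$. Apply the induction hypothesis to the pairs of components, and then Lemma D.1(2) and Lemma B.4. ∎

**Lemma D.3.** $\kappa(C)\le2\operatorname{td}(C)$.

*Proof.* We first show that a nonempty connected $C$ has a minimal or maximal element whose removal lowers its tree-depth. This is clear for a chain.

Otherwise $\operatorname{td}(C)<|C|$, so optimal deletions eventually disconnect $C$. They give a set $X_0$ such that $C-X_0$ is disconnected and $\operatorname{td}(C)=|X_0|+\operatorname{td}(C-X_0)$. Removing any element of $X_0$ lowers the tree-depth.

Choose an inclusion-minimal disconnecting set $X\subseteq X_0$ and an element $x\in X$. Then $x$ has a neighbor in every component of $C-X$. Suppose $a\prec x\prec a'$ with $a,a'\notin X$. Then $a,a'$ lie in one component, and a neighbor of $x$ in another component is comparable to one of them. This is impossible. So $X$ contains everything below $x$ or everything above $x$. Hence it contains a minimal or maximal element of $C$.

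Now induct on $|C|$. If there are at least three components, use the second rule for $\kappa$. Otherwise remove an element as above from each component. This costs at most $2$ and lowers the tree-depth by $1$. ∎

Proposition D.2 and Lemma D.3 give $\alpha^+(P)\le\operatorname{td}(\Gamma)$.

### D.2 From predictions to diagrams

**Definition D.4.** A *diagram* on $\Gamma$ consists of a nonempty finite interval of integer *positions* and a perfect matching $M_x$ of the positions for each vertex $x$. Matched pairs are called *chords*. Chords of equal or adjacent vertices must not cross: they never have the form $(p,q),(p',q')$ with $p<p'<q<q'$.

Write $M_x(p)$ for the partner of $p$. The vertex $x$ is *short at $p$* if $|M_x(p)-p|=1$. The *load* of the diagram is the largest number of vertices short at one position.

**Proposition D.5.** If $\Gamma$ has a diagram of load $t$, then
$$\operatorname{tw}(\Gamma)\le15t,\qquad \operatorname{td}(\Gamma)\le5t\log2k,\qquad \operatorname{td}(\Gamma)=O(t^2\log2t),$$
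and every path in $\Gamma$ has $2^{O(t\log2t)}$ vertices.

**Proof of the lower bounds in Theorem 5.2.** Let $t\le k$ be the least load of a diagram on $\Gamma$. By Proposition D.5, it suffices to show that $\alpha^-\ge t/4$.

Take $\beta<t/4$, and draw $S=S_\beta$ and a fresh combination $e$. By a union bound, w.h.p. any two of these draws agree in at most $2\beta$ coordinates. In particular, they are distinct.

Suppose $e\in\langle S\rangle$. Applying $\rho_b$ with $b\in S$ expresses $eb^{-1}$ as a product of elements $sb^{-1}$ and $bs^{-1}$. After cancelling equal neighbors, we obtain an identity
$$s_1s_2^{-1}s_3\cdots s_{2r-1}s_{2r}^{-1}=1,$$
in which $s_{2r}=e$, the other terms lie in $S$, and consecutive terms are distinct.

A word that is trivial in a right-angled Artin group can be reduced to the empty word by swapping adjacent commuting generators and deleting adjacent inverse pairs [19]. Match $p$ with $q$ in $M_x$ when the letters of concept $x$ in terms $p$ and $q$ are deleted together. Letters of equal or comparable concepts are never swapped, so this is a diagram.

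If $x$ is short at $p$, then $s_p$ agrees at $x$ with $s_{p-1}$ or $s_{p+1}$. The load is therefore at most $4\beta<t$, a contradiction. ∎

It remains to prove Proposition D.5. Fix a diagram of load $t\ge1$. We identify a chord with the closed interval it spans, and write $|I|$ for the number of positions in an interval $I$. Every chord of $x$ joins positions of opposite parity and contains a short chord of $x$.

A chord is *common* to a vertex set if it is a chord of each of its vertices. Surround the diagram by $k$ nested chords common to all vertices. This does not change the load. For a vertex set $D$, put
$$N(D,I)=\#\{(x,p)\in D\times I: x\text{ is short at }p\}\le t|I|.$$

### D.3 Small separators

**Lemma D.6.** For every interval $I$ there are vertex sets $X(p)$, for $p\in I$, with two properties.

1. Every vertex set $D$ satisfies $\sum_{p\in I}|X(p)\cap D|\le5N(D,I)$.
2. Suppose $D$ is connected and avoids $X(p)$, and some $x\in D$ has $M_x(p)\in I$. Then the chord of $x$ at $p$ is common to $D$.

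*Proof.* Call a chord $(a,b)$ of $x$ *regular* if $b-a\ge3$ and both $(a-1,b+1)$ and $(a+1,b-1)$ are chords of $x$. Put $x$ in $X(p)$ if $x$ is short at $p$, or if its chord at $p$ lies in $I$ and is not regular.

The chords of $x$ in $I$ form a forest under inclusion. Its leaves are short chords, so there are at most $N(\{x\},I)/2$ leaves. Split the forest into maximal sequences in which each chord is the only child of the previous one. Each sequence ends at a leaf or a branching node, so there are at most $N(\{x\},I)$ sequences. Only the first and last chords of a sequence can fail to be regular. These have at most $4N(\{x\},I)$ endpoints in total, which proves (1).

For (2), the chord $\{p,q\}$ of $x$ is regular. A neighbor $y\in D$ cannot cross either of the two parallel chords of $x$, so
$$M_y(p)\in\{p-1,\,p+1,\,q-1,\,q,\,q+1\}.$$
Parity excludes $q\pm1$, and $y\notin X(p)$ excludes $p\pm1$. Hence $M_y(p)=q$. Repeat along the edges of $D$. ∎

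**Lemma D.7.** For any family of pairwise intersecting connected vertex sets, some set of at most $5t$ vertices meets them all.

*Proof.* Choose a shortest chord $(a,b)$ that is common to some member $D$ of the family. If $b=a+1$, then $|D|\le t$, and $D$ itself meets every member.

Otherwise apply Lemma D.6 to $I=[a+1,b-1]$, and choose $p$ with $|X(p)|\le5t$. Suppose a member $D'$ avoids $X(p)$. It contains some $x\in D$, and $M_x(p)\in I$. Then $D'$ has a common chord inside $I$, contrary to the choice of $(a,b)$. ∎

For a vertex set $W$, apply the lemma to the connected sets that contain more than half of $W$. Deleting at most $5t$ vertices leaves no component with more than half of $W$. A graph that has such separators of size at most $\sigma$ for every $W$ has treewidth at most $3\sigma$ [20]. Hence $\operatorname{tw}(\Gamma)\le15t$.

### D.4 Long paths and dyadic trees

The next lemma shows that a chord common to a long path contains superlinearly many short chords.

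**Lemma D.8.** Let $q=22t$. If a chord $I$ is common to a path $D$ on $q^r$ vertices, then $N(D,I)\ge(3/2)^rq^r$.

*Proof.* Let $\nu(w)$ be the minimum of $N(D,I)$ over paths $D$ on $w$ vertices and their common chords $I$. We have $\nu(1)\ge1$, so it suffices to prove that $\nu(qw)\ge\frac32q\,\nu(w)$.

Take a path on $qw$ vertices with common chord $I=[a,b]$. Cut it into $q$ paths on $w$ vertices, and put $\nu=\nu(w)$. Each piece $D$ has $N(D,I)\ge\nu$. Call it *lean* if $N(D,I)<2\nu$.

A lean piece cannot have two disjoint common chords in $I$, so its common chords in $I$ are nested. Let $[a',b']$ be the innermost one. By Lemma D.6, fewer than $10\nu$ positions of $I$ fail to be endpoints of these chords. Say $u_1$ such positions lie to the left of $a'$, $u_2$ to the right of $b'$, and $u_3$ between them. Every other common chord has one endpoint on each side. Therefore
$$2a'-(a+b)=u_1-u_2-u_3-1,\qquad 2b'-(a+b)=u_1-u_2+u_3+1.$$
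So $[a',b']$ lies within distance $5\nu$ of the midpoint of $I$.

This window is the same for all lean pieces and has at most $11\nu$ positions. Each lean piece contributes at least $\nu$ to the count $N$ there. Hence at most $11t=q/2$ pieces are lean. The total count is at least $(q/2)\nu+(q/2)\,2\nu=\frac32q\nu$. ∎

Let $R$ be a subtree of $\Gamma$, not necessarily induced. A *pyramid* on $R$ consists of a root and one chord $c_x$ of each $x\in R$, such that $c_y\subsetneq c_x$ whenever $y$ is a child of $x$. Its *span* is the chord of the root. The $k$ surrounding chords provide a pyramid on every subtree.

**Lemma D.9.** Let $R$ be a subtree whose paths have at most $\ell$ vertices. Let $a\in R$, and let $I$ be a chord of a neighbor of $a$. Suppose no pyramid on $R$ rooted at $a$ has its span properly contained in $I$. Then every interval $J\subseteq I$ satisfies
$$N(R,J)\ge(|J|-2\ell)/2.$$

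*Proof.* Take $p\in J$ at distance at least $\ell$ from both ends of $J$. The chord of $a$ at $p$ is properly contained in $I$. Let $\varepsilon$ be the sign of $M_a(p)-p$. For $x\in R$, put $p_x=p+\varepsilon\operatorname{dist}_R(a,x)\in J$.

Suppose no $x$ is short at $p_x$. We claim that the chords at these positions form a pyramid. Assume $\varepsilon=1$; the other case is symmetric. Let $x$ have the chord $(p_x,q)$ with $q\ge p_x+3$, and let $y$ be a child of $x$. Since $p_y=p_x+1$ is strictly inside this chord, its partner lies in $[p_x,q]$. As $y$ is not short there, the partner lies in $[p_y+3,q]$. The claim follows by induction, and contradicts the hypothesis.

So each of the at least $|J|-2\ell$ choices of $p$ gives a pair $(x,p_x)$ counted by $N(R,J)$. Each pair arises from at most two choices of $p$. ∎

A *dyadic tree* of rank $0$ is a single vertex. A dyadic tree of rank $h+1$ consists of two disjoint dyadic trees of rank $h$ joined by an edge. A tree of rank $h$ has $2^h$ vertices, and the path on $2^h$ vertices is an example. Put $\tau=4t+1$.

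**Lemma D.10.** Let $R\subseteq\Gamma$ be a dyadic tree of rank $h\ge\tau$ whose paths have at most $\ell$ vertices. Then some dyadic subtree of $R$ of rank $h-\tau$ has a pyramid whose span has fewer than $4\ell$ positions.

*Proof.* Start with $R_0=R$ and the span $I_0$ of any pyramid on it. Given $R_j$ and $I_j$, choose a pyramid on $R_j$ with the shortest span contained in $I_j$.

The two halves of $R_j$ are joined by an edge $ab$. Name its ends so that the root is in the half containing $a$. Let $R_{j+1}$ be the other half, and put $I_{j+1}=c_b$. The chosen pyramid restricts to one on $R_{j+1}$ with root $b$ and span $I_{j+1}$.

No pyramid on $R_j\setminus R_{j+1}$ rooted at $a$ has its span properly contained in $I_{j+1}$. Otherwise we could attach it below $b$ and obtain a pyramid on $R_j$ with a shorter span.

Lemma D.9 therefore applies, with $J=I_\tau$, to each of the $\tau$ disjoint trees $R_j\setminus R_{j+1}$. If $|J|\ge4\ell$, summing gives $N(R,J)\ge\tau|J|/4>t|J|$, which is impossible. ∎

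**Lemma D.11.** Every path in $\Gamma$ has $2^{O(t\log2t)}$ vertices, and every dyadic tree in $\Gamma$ has rank $O(t\log2t)$.

*Proof.* Put $r=20t$ and $w=(22t)^r$. Suppose $\Gamma$ contains a path on $2^\tau W$ vertices, where $W\ge10w^2$ is a power of two. By Lemma D.10, a subpath $R$ on $W$ vertices has a pyramid with span $J$ such that $|J|<2^{\tau+2}W$.

Follow $R$ from the root in its longer direction. This gives at least $W/2$ properly nested chords, each with an even number of positions. Each of the first $W/4$ chords therefore has at least $W/2$ interior positions. Among their vertices, choose at least $W/(8w)$ disjoint paths on $w$ vertices.

Let $D$ be one of these paths, and let $I$ be the interior of the chord of its first vertex $x$. If $N(D,I)<W/10$, then Lemma D.6 gives a position $p\in I$ with $X(p)\cap D=\emptyset$. Since $M_x(p)\in I$, the path $D$ has a common chord inside $I$, and Lemma D.8 applies. In either case,
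$$N(D,J)\ge\min\{W/10,\ (3/2)^rw\}=(3/2)^rw.$$
Summing over the paths gives
$$(3/2)^rW/8\le N(R,J)<t\,2^{\tau+2}W.$$
Thus $(9/4)^{10t}<t\,2^{4t+6}\le2^{10t}$, a contradiction. The longest path therefore has $\ell<20\cdot2^\tau w^2=2^{O(t\log2t)}$ vertices.

Now apply Lemma D.10 to any dyadic tree of rank $h\ge\tau$. Each of the $2^{h-\tau}$ vertices of the resulting pyramid has a short chord inside its span. Hence $2^{h-\tau}\le4t\ell$, and $h=O(t\log2t)$. ∎

### D.5 Tree-depth

**Lemma D.12.** A connected graph that contains two disjoint dyadic trees of rank $h$ contains one of rank $h+1$.

*Proof.* We prove two statements about a connected graph $C$ and an arbitrary vertex $v\in C$.

- $(a_h)$ If $C$ contains a dyadic tree of rank $h$, it contains one through $v$.
- $(b_h)$ If $C$ contains two disjoint dyadic trees of rank $h$, it contains one of rank $h+1$ through $v$.

Statement $(a_0)$ is trivial, and $(b_h)$ implies $(a_{h+1})$. It remains to derive $(b_h)$ from $(a_h)$.

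Grow the two trees into connected sets $C_1,C_2$ that partition $C$, named so that $v\in C_1$. By $(a_h)$ there is a tree $R\subseteq C_1$ of rank $h$ through $v$. The component of $C-R$ containing $C_2$ has a vertex adjacent to $R$. By $(a_h)$, that component contains a tree of rank $h$ through this vertex. Join the two trees. ∎

**End of the proof of Proposition D.5.** We claim that a connected vertex set $C$ with no dyadic tree of rank above $h$ has $\operatorname{td}(C)\le5t(h+1)$.

By Lemma D.12, the dyadic trees of rank $h$ in $C$ pairwise intersect. By Lemma D.7, deleting at most $5t$ vertices destroys them all. If $h=0$, no vertex remains. Otherwise apply induction to the remaining components. This proves the claim.

Finally, the largest rank in $\Gamma$ is at most $\log k$, and it is $O(t\log2t)$ by Lemma D.11. This gives both bounds on $\operatorname{td}(\Gamma)$. The treewidth and path bounds were proved above. ∎

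## Appendix E: Proof of Theorem 6.1

**Lower bound.** We use the following theorem [10, Theorem 2]. Fix $\lambda\ge2$ and $0<\gamma<\lambda/2$. The group on $n$ generators whose relators are a uniformly random set of $\lfloor n^\gamma\rfloor$ positive words of length $\lambda$ is infinite w.h.p. Deleting relators preserves infiniteness. So the same holds for $O(n^\beta)$ independent uniform positive relators whenever $\beta<\lambda/2$.

Let $\lambda=\lambda(P)$. Since $\alpha^-\ge1$, we may assume $\lambda\ge3$ and take $1<\beta<\lambda/2$. Choose disjoint chains $i_1\prec\cdots\prec i_u$ and $j_1\prec\cdots\prec j_v$ with $u+v=\lambda$. Put
$$r(e)=q_{e_{j_v}}\cdots q_{e_{j_1}}\,q_{e_{i_1}}\cdots q_{e_{i_u}},\qquad Q=\langle q_1,\dots,q_n\mid r(s),\ s\in S_\beta\rangle .$$
Let $x_{i,a}$ act on the set $Q$ by right multiplication by $q_a$ if $i$ is in the first chain, by left multiplication by $q_a$ if $i$ is in the second, and trivially otherwise. This defines an action of $G$ in which $e$ sends $1$ to $r(e)$. The support fixes $1$, so every determined $e$ satisfies $r(e)=1$ in $Q$.

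Suppose a fresh combination is determined with probability bounded away from zero, along a subsequence of $n$. Then for some $\delta>0$, with probability at least $\delta$, at least a fraction $\delta$ of the positive words of length $\lambda$ are trivial in $Q$. Fixing the last $\lambda-1$ letters suitably shows that at least $\delta n$ generators equal one element $b$.

Add $\lceil n^\beta\rceil$ further random relators. Since $\beta>1$, w.h.p. every generator is the first letter of a new relator whose other letters are among those $\delta n$ generators. Then every generator equals $b^{1-\lambda}$, and $b^\lambda=1$. The group is finite with probability at least $\delta-o(1)$, contradicting the cited theorem. Hence $\alpha^-\ge\lambda/2$.

**Upper bounds.** We apply Proposition D.2. The bound $\kappa(P)\le k$ completes part 1. For independent chains, $\kappa(P)\le k_1+k_2=\lambda(P)$, which gives part 2.

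For part 3, suppose first that no three concepts are pairwise independent. By Dilworth's theorem two chains cover $P$, so $\lambda(P)=k$.

Otherwise let $T$ be an antichain of size three. Any set $C\supsetneq T$ has a minimal or maximal element outside $T$. Indeed, take $x\in C\setminus T$. If $x$ is below an element of $T$, choose a minimal element below or equal to $x$. If it is not, choose a maximal element above or equal to $x$. Removing such elements one at a time gives
$$\kappa(P)\le(k-3)+\kappa(T)=k-1.$$
Hence $\alpha^+(P)\le(k-1)/2$. ∎
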